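# Finite Riccati Criteria for Itô Systems with Multiple Input Delays Allow One Correlated Pair of Noises but Not Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far independence of the noises can be relaxed in Riccati criteria for the mean-square exponential stabilization of Itô systems with multiple input delays and control-dependent noise. If at most one pair of Brownian motions is correlated, a finite system of matrix equations is necessary and sufficient. If two pairs may be correlated, however weakly, no fixed finite system of Riccati equations or matrix inequalities with coefficients analytic in the data is exact for all delays. The obstruction is a scalar system whose stabilizability threshold has a corner at every rational ratio of two delay gaps. The same obstruction arises with two positive delays and one common Brownian motion, or one state-dependent noise. When the number of delays varies and the data are written in binary, deciding stabilizability under correlated noise is PP-hard, even for scalar systems.

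## 1. Introduction

Input delays and multiplicative noise occur together when a controller acts through a network. Each is well understood separately. A predictor removes any number of input delays from a deterministic system [1]. For delay-free Itô systems, a Riccati equation or a linear matrix inequality (LMI) decides mean-square stabilizability [2].

For Itô systems with one input delay, Zhang and Xu [3] obtained a Riccati-type criterion that allows both state-dependent and control-dependent noise. Xu and Zhang [4] then proposed a modified Riccati equation for multiple delays. In their model the noise is control-dependent, and each delayed input has its own independent Brownian motion. Discrete-time systems with multiple delays are treated in [5], [6]. Closest to our method, Li, Lu and Su [7] express discrete-time stabilizability under correlated uncertainty through a spectral factor evaluated at the unstable poles. For the stability of a given continuous-time system with delayed diffusion, Briat [8] gives a spectral radius test. He also shows that two delays in one noise channel can destroy the usual form of the Lyapunov operator.

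These works leave open whether a criterion of the kind proposed in [4] can accommodate correlated noises, or the state-dependent noise of [3]. We prove three results.

1. One correlated pair can be accommodated, in every dimension (Theorems 2 and 4).
2. Two correlated pairs cannot be accommodated by any finite criterion in the sense of Definition 3, and neither can state-dependent noise with two positive delays (Theorems 3 and 4).
3. With a variable number of correlated channels and binary data, the exact decision problem is PP-hard (Theorem 5).

The negative results hold whether one admits only linear predictor-type feedback or all adapted controls. We also correct the necessity statement of [4] (Remark 2).

Evaluating a spectral factor at the unstable poles follows the idea of [7]. Expanding a logarithmic integral over walks is classical [9], as is encoding hard problems in sparse exponents [10]. Dense non-differentiability has been found for value functions of switched systems, as functions of the state [11]. Here it occurs in the boundary of the set of stabilizable plants.

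Section 2 states the problem. Section 3 reduces it to deterministic optimization, and Section 4 solves it. Section 5 concludes. The longer proofs are in the appendices.

**Notation.** A prime denotes the transpose and a superscript $*$ the conjugate transpose. A matrix is antistable if all its eigenvalues have positive real part. The unit mass at $s$ is $\delta_s$. For a matrix measure $G$, put $(G*u)(t)=\int G(d\theta)u(t-\theta)$ and $\hat G(s)=\int e^{-s\theta}G(d\theta)$. Functions in $L^2=L^2(0,\infty)$ are extended by zero, and $\|\cdot\|$ is their norm.

## 2. Problem Formulation

Consider

$$dx(t)=\Big(Ax(t)+\sum_{k=0}^rB_ku(t-h_k)\Big)dt+\sum_{k=0}^r\bar B_ku(t-h_k)\,dw_k(t),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $0=h_0<h_1<\dots<h_r=h$. The process $(w_0,\dots,w_r)$ is a Brownian motion with $E[w_k(t)w_l(t)]=\rho_{kl}t$ and $\rho_{kk}=1$. The initial data are $x(0)=x_0$ and a bounded deterministic input $\mu$ on $[-h,0)$.

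*Remark 1.* The model of [4] is $\rho=I$. Correlation arises when transmission paths share a source of fading. A common Brownian motion corresponds to $\rho_{kl}\equiv1$.

**Definition 1.** The system is *exponentially stabilizable* if there are $\alpha>0$ and a feedback

$$u(t)=Lx(t)+\int_0^hL(\theta)u(t-\theta)\,d\theta,\tag{2}$$

with bounded kernel, such that $e^{\alpha t}E(|x(t)|^2+|u(t)|^2)\to0$ for all initial data.

**Definition 2.** The system is *$L^2$-stabilizable* if, for $\mu=0$ and each $x_0$, some adapted control gives $E\int_0^\infty(|x|^2+|u|^2)dt<\infty$.

The controller (2) is the time-invariant form of the one in [4]. Definition 2 permits nonlinear controls with unlimited memory.

**Definition 3.** A class of systems with fixed $n,m,r$ has a *finite criterion* if one formula characterizes its exponentially stabilizable members. The formula consists of finitely many equations and inequalities, joined by logical connectives and quantifiers over real unknowns. Each is polynomial in the unknowns, their real exponentials, and finitely many real-analytic functions of the data (matrices, correlations and delays).

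This covers coupled algebraic Riccati equations, LMIs, bilinear matrix inequalities and rank conditions. Terms such as $e^{-Ah_k}$ and $\int_0^he^{A'\theta}\Pi e^{A\theta}d\theta$, with $\Pi$ unknown, are allowed.

*Problem.* For a set $\mathcal E$ of pairs of distinct channels, let $\mathcal C(\mathcal E)$ be the class of systems (1) in which only the pairs in $\mathcal E$ may be correlated. For which $\mathcal E$ does $\mathcal C(\mathcal E)$ have a finite criterion?

We first express stabilizability through a frequency-weighted minimum-energy problem. We then study how that problem depends on the delays.

## 3. Reduction of the original system to a deterministic problem

Write $\rho=cc'$ with $c$ of full column rank. Then $w_k=\sum_jc_{kj}W_j$, where the $W_j$ are independent standard Brownian motions. Put

$$B=\sum_ke^{-Ah_k}B_k,\qquad D_j=\sum_kc_{kj}\bar B_k\delta_{h_k}.$$

The predictor of [1],

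$$z(t)=x(t)+\sum_k\int_{t-h_k}^te^{A(t-s-h_k)}B_ku(s)\,ds,$$

satisfies

$$dz=(Az+Bu)\,dt+dM,\qquad dM=\sum_j\sigma_j\,dW_j,\qquad\sigma_j=D_j*u.\tag{3}$$

Throughout this section, $A$ is antistable.

### 3.1 Minimum-energy problem with a frequency weight

A *weight* is a bounded measurable Hermitian $m\times m$ function with $\Phi(\omega)\ge I$ and $\Phi(-\omega)=\overline{\Phi(\omega)}$. Put

$$q_\Phi(u)=\frac1{2\pi}\int_{\mathbb R}\hat u(i\omega)^*\Phi(\omega)\hat u(i\omega)\,d\omega.$$

If $(A,B)$ is controllable, define the matrix $V[\Phi]>0$ by

$$\xi'V[\Phi]\xi=\min\Big\{q_\Phi(u):u\in L^2,\ \xi+\int_0^\infty e^{-At}Bu\,dt=0\Big\}.\tag{4}$$

The minimizer is unique and linear in $\xi$. We write it as $U[\Phi](t)\xi$.

For $P\ge0$, the relevant weight is

$$\Phi_P(\omega)=I+\sum_j\hat D_j(i\omega)^*P\hat D_j(i\omega)=I+\sum_{k,l}\rho_{kl}e^{i\omega(h_k-h_l)}\bar B_k'P\bar B_l.$$

By Plancherel's theorem,

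$$q_{\Phi_P}(u)=\|u\|^2+\sum_j\int_0^\infty(D_j*u)'P(D_j*u)\,dt.\tag{5}$$

A *factor* of $\Phi$ is a real finite $m\times m$ measure $G$ on $[0,\infty)$ such that $\Phi(\omega)=\hat G(i\omega)^*\hat G(i\omega)$ and $G$ has a convolution inverse $H$ that is also a finite measure on $[0,\infty)$.

**Lemma 1.** Let $G$ be a factor of $\Phi$, and put $F=\int e^{-A\theta}BH(d\theta)$. Then

$$B=\int e^{-A\theta}FG(d\theta),\qquad\int_0^\infty e^{-At}Bu\,dt=\int_0^\infty e^{-At}F(G*u)\,dt\quad(u\in L^2).\tag{6}$$

The pair $(A,B)$ is controllable if and only if

$$A'V+VA=VFF'V\tag{7}$$

has a solution $V>0$. In that case $V=V[\Phi]$, the matrix $A_c=A-FF'V$ is Hurwitz, and $(G*U[\Phi])(t)=-F'Ve^{A_ct}$ for $t\ge0$.

*Proof.* Fubini's theorem and $H*G=I\delta_0$ give (6). The map $u\mapsto v=G*u$ is an automorphism of $L^2$, and $q_\Phi(u)=\|v\|^2$. Thus (4) becomes the ordinary minimum-energy problem for $(A,F)$.

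Its Gramian $X=\int_0^\infty e^{-At}FF'e^{-A't}dt$ is the unique solution of $AX+XA'=FF'$. By (6), $X>0$ exactly when $(A,B)$ is controllable. Then $V=X^{-1}$ and the minimizer is $v=-F'e^{-A't}V\xi$. Finally, $A_c=-V^{-1}A'V$. ∎

To obtain controllers of the form (2), without point delays, we smooth the weight.

**Lemma 2.** Let $(A,B)$ be controllable.

(a) If uniformly bounded weights $\Phi^\varepsilon$ converge pointwise to $\Phi$, then $U[\Phi^\varepsilon]\to U[\Phi]$ in $L^2$ and $V[\Phi^\varepsilon]\to V[\Phi]$.

(b) Each $\Phi_P$ is such a limit of weights having factors $G=G_0\delta_0+g(\theta)d\theta$, where $G_0>0$ and $g$ is bounded and supported in $[0,h]$. The inverse of each factor satisfies $\int e^{\beta\theta}|H|(d\theta)<\infty$ for some $\beta>0$.

*Proof.* See Appendix A.

### 3.2 An exact condition for stabilizability

**Theorem 1.** For antistable $A$, the following are equivalent.

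(a) System (1) is exponentially stabilizable.

(b) System (1) is $L^2$-stabilizable.

(c) $(A,B)$ is controllable and $P=V[\Phi_P]$ for some $P>0$.

*Proof.* See Appendix B.

For $a>0$ and a bounded function $S\ge0$, define

$$\Gamma(S)=\exp\Big(\frac1\pi\int_{\mathbb R}\frac{a\log S(\omega)}{a^2+\omega^2}\,d\omega\Big).$$

**Corollary 1.** Let $n=m=1$, $A=a>0$ and $S(\omega)=\sum_j|\hat D_j(i\omega)|^2$. The system is stabilizable, in either sense, if and only if

$$2a\,\Gamma(S)<B^2.\tag{8}$$

*Proof.* If $B=0$, both conditions fail. Otherwise, for the weights in Lemma 2(b), Lemma 1 gives $V[\Phi^\varepsilon]=2a\hat G(a)^2/B^2$. The function $\log|\hat G|$ is bounded and harmonic in the right half-plane and continuous up to the imaginary axis. Poisson's formula therefore gives $\hat G(a)^2=\Gamma(\Phi^\varepsilon)$.

Letting $\varepsilon\to0$ yields $V[\Phi_P]=2a\Gamma(1+PS)/B^2$. The fixed-point equation becomes $B^2=2a\Gamma(S+1/P)$. As $P$ increases from $0$ to $\infty$, the right side decreases continuously and strictly from $\infty$ to $2a\Gamma(S)$. ∎

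**Lemma 3.** Let $f(\omega)=\sum_{e=1}^se^{i\omega\lambda_e}$ with real *steps* $\lambda_e$, and let $0<\eta<1/s$. Then

$$-\log\Gamma(|1-\eta f|)=\sum_{J\ge1}\frac{\eta^J}{J}\sum_{e_1,\dots,e_J}e^{-a|\lambda_{e_1}+\dots+\lambda_{e_J}|}.\tag{9}$$

*Proof.* Integrate the uniformly convergent series $-\log|1-\eta f|=\operatorname{Re}\sum_J(\eta f)^J/J$, using $\frac1\pi\int\frac{ae^{i\omega\lambda}}{a^2+\omega^2}d\omega=e^{-a|\lambda|}$. ∎

## 4. Solution to the *Problem*

We first treat one correlated pair.

**Theorem 2.** Let $A$ be antistable, and suppose that only channels $k<l$ may be correlated. Put $\tau=h_l-h_k$. System (1) is exponentially stabilizable if and only if there are real matrices $P>0$, $\Omega>0$, $Y$ and $\Lambda$, with $\Lambda$ of spectral radius less than one, such that

$$\begin{aligned}\Omega+\Lambda'\Omega\Lambda&=I+\sum_{j=0}^r\bar B_j'P\bar B_j,&\qquad\Omega\Lambda&=\rho_{kl}\bar B_k'P\bar B_l,\\ Y+e^{-A\tau}Y\Lambda&=B,&A'P+PA&=PY\Omega^{-1}Y'P.\end{aligned}\tag{10}$$

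*Proof.* The weight $\Phi_P$ is a positive definite trigonometric polynomial of degree at most one in $\lambda=e^{-i\omega\tau}$. By the matrix Fejér–Riesz theorem [12], it equals $(G_0+G_1\lambda)^*(G_0+G_1\lambda)$, with $G_0+G_1\lambda$ invertible for $|\lambda|\le1$. Under the normalization $G_0>0$ this factorization is unique, and hence real.

Put $\Omega=G_0^2$ and $\Lambda=G_0^{-1}G_1$. Such factorizations correspond exactly to solutions of the first line of (10) with $\Omega>0$ and $\Lambda$ of spectral radius less than one. Each gives the factor $G=\Omega^{1/2}(I\delta_0+\Lambda\delta_\tau)$.

The third equation has a unique solution because $e^{-A\tau}$ also has spectral radius less than one. By (6), that solution is $Y=F\Omega^{1/2}$. By Lemma 1, the last equation is then equivalent to Theorem 1(c). ∎

*Remark 2.* For independent noises, (10) is the classical delay-free Riccati equation, with $\Lambda=0$ and $Y=B$. The different equation asserted to be necessary in [4, Theorem 3] is not necessary.

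Take $r=1$, $A=B_0=h_1=1$, $\bar B_0=1/2$ and $B_1=\bar B_1=1/10$. Then (8) holds, since $0.52<B^2$. The equations of [4] require, for some $\hat P>0$,

$$\Pi=2\hat P+1,\qquad P=\hat P+\tfrac12(e^2-1)\Pi>e^2\hat P,\qquad\Pi\le\frac{B^2\hat P^2}{1+P/4}<\hat P.$$

These are incompatible. Our proofs use no result of [4].

We next give the examples that prevent further extension. Write

$$y(t)=u(t-1)-\tfrac14u(t)-\tfrac14u(t-1-\tau).$$

**Theorem 3.** Fix $a>0$, and consider any of the following families with parameters $(b,\tau)$.

(i) *Two correlated pairs.* Here $dx=(ax+bu(t))dt+\sum_{k=0}^ru(t-h_k)dw_k$. Two distinct pairs have correlation $-\rho_0$, where $0<\rho_0\le1/2$, and their delay gaps are $1$ and $\tau$. All other pairs are uncorrelated.

(ii) *One common Brownian motion.* Here $dx=(ax+bu(t))dt+y\,dw$, with $0<\tau<1$.

(iii) *One state-dependent noise.* Here $dx_1=(ax_1+bu(t))dt+x_2\,dw$ and $dx_2=(-x_2+y)dt$, with $0<\tau<1$.

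There is a Lipschitz function $b_*(\tau)>0$ such that the system is stabilizable, in either sense, exactly when $|b|>b_*(\tau)$. This function is differentiable at every irrational $\tau$ and has unequal one-sided derivatives at every rational $\tau$. In case (ii),

$$b_*(\tau)=\sqrt{2a}\,\exp\Bigg(-\sum_{\substack{p,q\ge0\\p+q\ge1}}\binom{p+q}{p}\frac{e^{-a|p-q\tau|}}{(p+q)\,4^{p+q}}\Bigg).\tag{11}$$

*Proof.* See Appendix C.

The *Problem* can now be answered with no assumption on $A$.

**Theorem 4.** For all $n,m,r\ge1$, the class $\mathcal C(\mathcal E)$ has a finite criterion if and only if $|\mathcal E|\le1$. For $|\mathcal E|\ge2$, none exists even if the correlations are bounded in absolute value by an arbitrarily small positive constant. No class containing family (ii) or family (iii) has a finite criterion.

*Proof.* See Appendix D.

In particular, with a common Brownian motion in (1), one positive delay admits a finite criterion and two do not.

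Theorem 4 does not exclude tests whose size grows with the denominators of rational delays. The next result limits the efficiency of every such test. Recall that the complexity class PP contains both NP and coNP.

**Theorem 5.** Let $n=m=1$, let $r$ be part of the input, and let the data be rational numbers written in binary. Deciding exponential stabilizability of (1) is PP-hard under polynomial-time many-one reductions. This holds with integer delays and $B_1=\dots=B_r=0$, under either of these restrictions:

(a) all channels share one Brownian motion;

(b) $\rho>0$ and $|\rho_{kl}|\le\rho_0$ for $k\ne l$, where $\rho_0\in(0,1]$ is any fixed rational number.

*Proof.* See Appendix E.

For the same scalar plants with $\rho=I$, condition (8) is the single rational comparison $2a\sum_k\bar B_k^2<B_0^2$.

## 5. Conclusions

For Itô systems with multiple input delays and control-dependent noise, finite exact criteria extend from independent noises to one correlated pair, and to no larger correlation pattern. With two pairs, every rational relation between their delay gaps can create a corner in the stabilizability boundary. These lower bounds concern exact tests. They leave room for sufficient conditions, convergent hierarchies and approximation algorithms.

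## Appendix A. Proof of Lemma 2

(a) Fix $\xi$, and let $u$ and $u^\varepsilon$ be the minimizers. The difference $e=u-u^\varepsilon$ satisfies the homogeneous constraint. For the associated bilinear forms, therefore, $q_\Phi(u,e)=q_{\Phi^\varepsilon}(u^\varepsilon,e)=0$. Hence

$$\|e\|^2\le q_{\Phi^\varepsilon}(e,e)=(q_{\Phi^\varepsilon}-q_\Phi)(u,e)\le(2\pi)^{-1/2}\|(\Phi^\varepsilon-\Phi)\hat u\|_{L^2(\mathbb R)}\|e\|.$$

Dominated convergence gives $e\to0$, and then $q_{\Phi^\varepsilon}(u^\varepsilon)\to q_\Phi(u)$.

(b) Put $R=I+\sum_k\bar B_k'P\bar B_k$ and $\varphi(\omega)=(\sin(\omega/2)/(\omega/2))^2$. For $0<\varepsilon<1$, define

$$\Phi^\varepsilon(\omega)=(1-\varphi(\varepsilon h\omega))R+\varphi(\varepsilon h\omega)\Phi_P((1-\varepsilon)\omega).$$

Since $0\le\varphi\le1$, these are uniformly bounded weights, and they converge pointwise to $\Phi_P$. The function $\varphi$ is the Fourier transform of the triangle function on $[-1,1]$. Thus $\Phi^\varepsilon(\omega)=R+\hat K(i\omega)$, with $K$ real, continuous and supported in $[-h,h]$.

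The Gohberg–Krein theorem [13] states that a uniformly positive definite function $R+\hat K$, with $K\in L^1(\mathbb R)$, has a unique factorization $\hat G^*\hat G$ such that

$$G=G_0\delta_0+g\,d\theta,\qquad H=G^{-1}=G_0^{-1}\delta_0+\gamma\,d\theta,\qquad G_0=R^{1/2},$$

with $g,\gamma\in L^1(0,\infty)$. Uniqueness makes $G$ real. Inverting the Fourier transform in $\hat G=\hat H^*\Phi^\varepsilon$ gives

$$g(\theta)=G_0^{-1}K(\theta)+\int_0^\infty\gamma(s)'K(\theta+s)\,ds,\qquad\theta>0.\tag{12}$$

So $g$ is bounded and vanishes beyond $h$.

The function $\hat G(s)$ is invertible for $\operatorname{Re}s\ge0$. It is continuous on $\operatorname{Re}s\ge-1/2$ and tends to $G_0$ at infinity there. It is therefore invertible on $\operatorname{Re}s\ge-\beta$ for some $\beta\in(0,1/2)$.

By the Paley–Wiener theorem [14, Ch. 2], an integrable kernel $g_1$ has an integrable resolvent if $I+\hat g_1$ is invertible on the closed right half-plane. Applied to $g_1=e^{\beta\theta}G_0^{-1}g$, this gives $e^{\beta\theta}\gamma\in L^1$. ∎

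## Appendix B. Proof of Theorem 1

Clearly (a) implies (b).

**Necessity: (b) implies (c).** Fix $x_0$ and a control as in Definition 2. Then $E\|z\|^2<\infty$, and the matrix $\Sigma=E\int_0^\infty\sum_j\sigma_j\sigma_j'\,dt$ is finite. By (3), $e^{-At}z(t)$ converges in mean square. Its limit is zero because $E|z(t)|^2\to0$ along a sequence. Thus

$$x_0+\int_0^\infty e^{-At}(Bu\,dt+dM)=0\quad\text{a.s.}\tag{13}$$

Taking expectations, for every $x_0$, shows that $(A,B)$ is controllable.

Fix $P\ge0$ and a weight $\Phi^\varepsilon$ from Lemma 2(b), with its $G,F,V$. Put $v=G*u$, which is adapted, and solve

$$d\zeta=(A\zeta+Fv)\,dt+dM,\qquad\zeta(0)=x_0.$$

By (6) and (13), $\zeta(t)=-\int_t^\infty e^{A(t-s)}(Fv\,ds+dM)$. The Cauchy–Schwarz inequality and the Itô isometry give $E|\zeta(t)|^2\to0$. Itô's formula for $\zeta'V\zeta$, together with (7), now yields

$$-x_0'Vx_0=E\|v+F'V\zeta\|^2-E\|v\|^2+\operatorname{tr}(V\Sigma).$$

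Drop the first term on the right and let $\varepsilon\to0$. Since $\|v\|^2=q_{\Phi^\varepsilon}(u)$, Lemma 2(a), dominated convergence and (5) give

$$E\|u\|^2+\operatorname{tr}(P\Sigma)\ge x_0'V[\Phi_P]x_0+\operatorname{tr}(V[\Phi_P]\Sigma).\tag{14}$$

Set $P_0=0$ and $P_{j+1}=V[\Phi_{P_j}]$. The map $P\mapsto V[\Phi_P]$ preserves order, so the sequence increases. Taking $P=P_j$ in (14) gives $x_0'P_{j+1}x_0\le E\|u\|^2$. Such a bound holds for every $x_0$, so $P_j$ converges to some $P\ge P_1>0$. By Lemma 2(a), $P=V[\Phi_P]$.

**Sufficiency: (c) implies (a).** For $U=U[\Phi_P]$, identity (5) gives

$$P=\int_0^\infty U'U\,dt+\sum_j\int_0^\infty(D_j*U)'P(D_j*U)\,dt.$$

The first integral is positive definite by the constraint in (4). By Lemma 2, we may fix $\varepsilon$ so small that $U^\varepsilon=U[\Phi^\varepsilon]$ and $T_j=D_j*U^\varepsilon$ satisfy

$$\sum_j\int_0^\infty T_j'PT_j\,dt<P.\tag{15}$$

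Let $G,H,F,V,A_c$ belong to this weight. Define

$$\ell(\theta)=\int_\theta^\infty e^{A(\theta-s)}Fg(s)\,ds\quad(\theta\ge0),\qquad\zeta=z-\ell*u.$$

Here $u$ includes its initial segment and vanishes before it. We have $\dot\ell=A\ell-Fg$, and $\ell(0)=B-FG_0$ by (6). Consequently

$$d\zeta=(A\zeta+F(G*u))\,dt+dM.$$

For $t\ge0$, apply the controller

$$u=-G_0^{-1}(F'V\zeta+g*u).\tag{16}$$

It has the form (2), since $g$ and $\ell$ are bounded and supported in $[0,h]$. It gives $G*u=-F'V\zeta$ and $d\zeta=A_c\zeta\,dt+dM$. Convolving with $H$ and using Lemma 1, we obtain

$$u(t)=u^0(t)+\int_0^tU^\varepsilon(t-s)\,dM(s),\qquad\sigma_j(t)=(D_j*u^0)(t)+\int_0^tT_j(t-s)\,dM(s),\tag{17}$$

where

$$u^0=H*\big(1_{t<0}\,(G*u)\big)+U^\varepsilon\zeta(0)$$

is deterministic. Since $H$ has an exponential moment and $A_c$ is Hurwitz, the functions $u^0$, $D_j*u^0$, $U^\varepsilon$, $T_j$ and $e^{A_ct}$ are bounded and $O(e^{-\beta t})$. Here $\beta\in(0,1/2)$ can be chosen independently of the initial data. The second equation in (17) is a linear stochastic Volterra equation with bounded kernels. It has a unique solution with locally bounded second moments.

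By (15), there are $\alpha\in(0,\beta)$ and $\kappa<1$ such that $\sum_j\int_0^\infty e^{\alpha t}T_j'PT_j\,dt\le\kappa P$. Put $\phi(t)=E\sum_j\sigma_j(t)'P\sigma_j(t)$. The Itô isometry and Fubini's theorem give

$$\int_0^Te^{\alpha t}\phi\,dt\le C+\kappa\int_0^Te^{\alpha t}\phi\,dt,$$

with $C$ independent of $T$. Hence $\int_0^\infty e^{\alpha t}\phi\,dt<\infty$. Applying the isometry again,

$$E(|u(t)|^2+|\zeta(t)|^2)\le C_1e^{-2\beta t}+C_1\int_0^te^{-2\beta(t-s)}\phi(s)\,ds=O(e^{-\alpha t}).$$

The same bound follows for $z=\zeta+\ell*u$ and for $x$. Thus Definition 1 holds with rate $\alpha/2$. ∎

## Appendix C. Proof of Theorem 3

**Families (i) and (ii).** In (i), $S=(r+1)(1-\eta f)$, with steps $\pm1,\pm\tau$ and $\eta=\rho_0/(r+1)\le1/6$. In (ii), $S=|1-f/4|^2$, with steps $1$ and $-\tau$. By (8) and (9), in both cases $b_*=Ce^{-\psi}$, where $C>0$ does not depend on $\tau$ and

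$$\psi(\tau)=\sum_{p,q\in\mathbb Z}c_{pq}e^{-a|p-q\tau|}.$$

Up to a positive constant, $c_{pq}$ is the sum over $J$ of $\eta^J/J$ times the number of $J$-step sequences with formal sum $p-q\tau$. For (ii), where $\eta=1/4$, counting these sequences gives (11).

In both cases $c_{pq}\ge0$, and $c_{pq}>0$ for all $p,q\ge1$. A $J$-step sequence has $|q|\le J$, and there are $s^J$ sequences with $\eta s<1$. Therefore $\sum(1+|q|)c_{pq}<\infty$.

The term indexed by $(p,q)$ has Lipschitz constant at most $a|q|c_{pq}$. So $\psi$ is Lipschitz, and dominated convergence permits one-sided differentiation term by term. The left derivative minus the right derivative is

$$2a\sum_{(p,q):\,p=q\tau}|q|\,c_{pq}.$$

This is zero for irrational $\tau$ and positive for rational $\tau>0$.

**Family (iii).** Write $y(t)=\sum_kd_ku(t-h_k)$ with $h=1+\tau$, and put

$$D(\theta)=\sum_kd_ke^{-(\theta-h_k)}1_{\theta\ge h_k}.$$

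For $\theta>h$, we have $D(\theta)=d_*e^{-\theta}$, where $d_*=e-\frac14-\frac14e^{1+\tau}>0$. We can therefore extend the initial input by a constant on $[-h-1,-h)$ so that $x_2(0)=(D*u)(0)$. Then $x_2=D*u$ for $t\ge0$, since both sides solve the same differential equation. Thus $z=x_1$ satisfies (3) with $A=a$, $B=b$ and the single kernel $D$.

With $S$ as in (ii), the weight is

$$\Phi_P=1+\frac{PS(\omega)}{1+\omega^2}=1+\hat K(i\omega),\qquad K(\theta)=P\int_0^\infty D(s)D(s+|\theta|)\,ds.$$

The kernel $K$ is bounded and is a constant multiple of $e^{-\theta}$ for $\theta>h$. The factorization in Appendix A therefore applies to $\Phi_P$ without smoothing. By (12), $g$ is bounded and is a multiple of $e^{-\theta}$ for $\theta>h$, and so is $\ell$. The proof that $H$ has an exponential moment is unchanged.

Now use Appendix B with $\Phi^\varepsilon=\Phi_P$. Its necessity argument applies to the initial data $x_2(0)=0$, $\mu=0$. Its sufficiency estimates hold because $D,g,\ell$ are $O(e^{-\theta})$. It remains to check the form of the controller. In (16), inputs older than $h$ enter only through

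$$\int_h^\infty e^{-\theta}u(t-\theta)\,d\theta=\frac1{d_*}\Big(x_2(t)-\int_0^hD(\theta)u(t-\theta)\,d\theta\Big).$$

So (16) has the form (2), and $x_2=D*u$ decays exponentially along with $u$.

The proof of Corollary 1 now gives the condition

$$b^2>2a\,\Gamma\big(S/(1+\omega^2)\big)=2a\,\Gamma(S)/(1+a)^2.$$

The threshold is thus (11) divided by $1+a$. ∎

## Appendix D. Proof of Theorem 4

**Sufficiency.** Let $|\mathcal E|\le1$. Take $\beta>0$ such that $A+\beta I$ has no imaginary eigenvalue. The processes $e^{\beta t}x$ and $e^{\beta t}u$ satisfy (1) with data $A+\beta I$, $e^{\beta h_k}B_k$ and $e^{\beta h_k}\bar B_k$. A real similarity $T$ splits this system into an antistable block and a Hurwitz block, each driven only by the input.

We claim that (1) is exponentially stabilizable exactly when, for some such $\beta$, the antistable block is absent or exponentially stabilizable.

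If (1) is stabilized with rate $\alpha$, choose $\beta<\alpha/2$. The antistable block is then $L^2$-stabilizable, and Theorem 1 applies. Conversely, stabilize the antistable block, taking $u=0$ if it is absent. The input decays exponentially in mean square, and hence so does the Hurwitz block. Undoing the scaling preserves the form (2).

The condition in the claim is a finite criterion. Take a disjunction over the dimension of the antistable block, and quantify over $\beta$, $T$, $T^{-1}$ and the matrices in (10). Express the spectral conditions by Lyapunov inequalities. The exponentials required are $e^{\beta h_k}$ and blocks of $e^{-\beta s}T^{-1}e^{-As}T$, with $s\in\{h_0,\dots,h_r,\tau\}$. Definition 3 permits all of them, after introducing $\pm\beta s$ as further unknowns.

**Necessity.** Let $\mathbb R_{\mathrm{an,exp}}$ be the real field with the exponential function and all analytic functions restricted to compact boxes. This structure is o-minimal, and every function of one variable definable in it is $C^1$ outside a finite set [15].

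Suppose $\mathcal E$ contains two pairs. Their gaps are linearly independent linear forms on the open cone $0<h_1<\dots<h_r$. The cone therefore contains a segment on which one gap equals $1$ and the other, $\tau$, ranges over a compact interval $\mathcal I$ of positive length.

So $\mathcal C(\mathcal E)$ contains family (i), for every $\rho_0\in(0,1/2]$, with data affine in $(b,\tau)$. For larger $n$ or $m$, append decoupled stable states and inputs with zero coefficients. By Theorem 1, this does not change the threshold.

Suppose a finite criterion exists, and restrict it to $\tau\in\mathcal I$ and $0\le b\le1+\max_{\mathcal I}b_*$. It then defines the set $\{b>b_*(\tau)\}$ in $\mathbb R_{\mathrm{an,exp}}$. Taking infima in $b$ shows that $b_*$ is definable on $\mathcal I$, so it has only finitely many corners. This contradicts Theorem 3. The same argument applies to families (ii) and (iii). ∎

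## Appendix E. Proof of Theorem 5

Consider a formula in conjunctive normal form with $p$ variables and $q$ clauses. Assume that every variable occurs, and that each clause has at most three literals, on distinct variables. Let $Z$ be the number of satisfying assignments. Given $1\le K\le2^p$, deciding whether $Z\ge K$ is PP-complete. This is threshold satisfiability [16], combined with the standard count-preserving conversion to clauses of length at most three.

**Encoding.** Put $N=p+q\ge2$. We use integers in base $2N+1$, with a selector digit for each variable and each clause, and a count digit for each clause. Define distinct positive integers $c_e$ as follows, with unspecified digits zero.

- For each variable and truth value, put $1$ in that variable's selector and in the count digit of every clause satisfied by that value.
- For each clause and each $s\in\{0,1,2\}$, put $1$ in its selector and $s$ in its count digit.

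Let $T$ have all selector digits $1$ and all count digits $3$.

A sum of $N$ of the $c_e$, with repetition allowed, has no carries. It equals $T$ exactly when it selects a satisfying assignment and, for each clause, the unique $s$ completing the count to $3$. Hence exactly $N!\,Z$ ordered $N$-tuples sum to $T$.

Put $Q=(N+1)(2N+1)^{N+q}$. Take the $r=2p+3q+1$ steps

$$\lambda_e=-(Q+c_e),\qquad\lambda_*=NQ+T.$$

A sum of $j$ negative steps and $k$ copies of $\lambda_*$, with $1\le j+k\le N+1$, differs from $(Nk-j)Q$ by less than $Q$. It can vanish only if $k=1$ and $j=N$. Thus no sequence of length at most $N$ sums to zero, and exactly $(N+1)!\,Z$ sequences of length $N+1$ do.

**Case (a).** Put $\eta=\rho_0/(8r^{N+2})$, with $\rho_0=1$ in this case. Let $a$ be the least integer with $2^{-a}\le\eta^{N+1}/16$. Consider

$$dx=(ax+bu(t))\,dt+\Big(u(t-\lambda_*)-\eta u(t)-\eta\sum_eu(t-\lambda_*-Q-c_e)\Big)dw.\tag{18}$$

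Here $S=|1-\eta f|^2$, where $f$ has the steps above. By (9),

$$-\log\Gamma(S)=\Delta Z+R,\qquad\Delta=2\eta^{N+1}N!.$$

Nonzero sums of steps have absolute value at least one. Separating the lengths $J\le N+1$ from the rest therefore gives

$$0\le R\le2e^{-a}\sum_{J\ge1}(\eta r)^J+\frac2{N+2}\sum_{J\ge N+2}(\eta r)^J\le2e^{-a}+(\eta r)^{N+2}\le\frac\Delta8.$$

Choose a rational $b>0$ with

$$\big|\log(2a/b^2)-(K-\tfrac12)\Delta\big|<\Delta/4.$$

Since $K\Delta\le1$ and $\log(1/\Delta)$ is polynomial in $N$, such a $b$ can be computed in polynomial time, as can all the other data. By (8), system (18) is stabilizable exactly when $\Delta Z+R>\log(2a/b^2)$. This holds exactly when $Z\ge K$.

**Case (b).** Let $d_0,\dots,d_r$ be the diffusion coefficients in (18), and put $\chi=(r+1)/\sum_kd_k^2$. Keep the delays, and take $\bar B_k=1$ and $\rho_{kl}=\chi d_kd_l$ for $k\ne l$.

Then $|\rho_{kl}|\le(r+1)\eta\le\rho_0/(2r)$, so $\rho$ is positive definite by diagonal dominance. The function $S$ is multiplied by $\chi$. Replacing $2a$ by $2a\chi$ in the choice of $b$ completes the reduction. ∎
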